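# The cumulative cost of combining estimators, with applications to focused model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely a model average can match the best of several estimators when mean squared error (MSE) is summed over sample sizes. The data are i.i.d. from an arbitrary class of distributions, the focus parameter is real and bounded, and the finitely many candidates are arbitrary. Let $R_n$ be the minimax MSE with $n$ observations. We prove that the summed excess MSE over a candidate with prior weight $\pi_j$ can be kept below $A\log(1/\pi_j)$, uniformly in the distribution and the horizon. The best $A$ equals $\sup_n(n+1)R_n$ up to universal factors, so such a bound holds if and only if the parameter is uniformly root-$n$ estimable. No influence function or risk estimate is needed, and a weighted version covers slower rates. This is an existence result, derived from an inequality between posterior distributions under two priors. When a sufficiently accurate one-step estimator is available, we also give an explicit focused information criterion. Its summed excess MSE with $M$ candidates is at most $2\sigma^2\log M+O(1)$, where $\sigma^2$ is the variance of the influence function. This is optimal up to the additive constant when the class contains a least favourable path.

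**KEYWORDS**

aggregation, focused information criterion, minimax risk, model averaging, oracle inequality, prior sensitivity

## 1 | INTRODUCTION

Choosing between estimators by estimating their risks is a classical strategy. Akaike (1974) did so for an overall measure of fit. Claeskens and Hjort (2003) turned to a single parameter of interest $\mu$, and their focused information criterion (FIC) ranks candidates by estimated MSE. Jullum and Hjort (2017) allowed fixed misspecification by measuring each candidate against a nonparametric benchmark. Dæhlen et al. (2024) observed that the bias $c_0/n$ of the benchmark leaves an error as large as the variances being compared, and arrived at

$$\mathrm{FIC}=\max\{0,\hat b^2-\hat\kappa/n+2\hat b\hat c_0/n\}+\hat\tau/n. \tag{1}$$

Here $\hat b$ is the difference between candidate and benchmark, while $\hat\kappa/n$ and $\hat\tau/n$ estimate the variances of $\hat b$ and of the candidate. They also suggested averaging with weights proportional to $\exp(-\lambda\,\mathrm{FIC})$, leaving $\lambda$ open.

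The purpose of such criteria is to obtain an estimator as good as the best candidate. At a fixed sample size this cannot be guaranteed. In a regular model, two constants a distance $n^{-1/2}$ apart cannot be reliably told apart, so every rule loses an amount of order $1/n$ for some distribution. See Leeb and Pötscher (2005) and Yang (2005) for related impossibility results. If such losses recur at every $n\le N$, they add up to order $\log N$, which is the order of the entire summed MSE of the benchmark. Section 4.3 shows that this happens for (1).

We prove that the losses need not recur, and determine for which parameters they can be avoided. Let $\mu$ be a bounded real parameter with minimax MSE $R_n$ over a class $\mathcal P$, based on $n$ i.i.d. observations. Take nonincreasing weights $\omega_0\ge\omega_1\ge\dots\ge0$ with $\omega_0>0$, and put

$$\Omega_n=\omega_0+\dots+\omega_n,\qquad V=\sup_{n\ge0}\Omega_nR_n. \tag{2}$$

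For any finite list of candidates $\hat\mu_{j,n}$ with prior weights $\pi_j$, there is a model average $\hat\mu_n$ such that

$$\sum_{n=0}^N\omega_n\{\mathrm{MSE}_P(\hat\mu_n)-\mathrm{MSE}_P(\hat\mu_{j,n})\}\le A\log(1/\pi_j)\quad\text{for all }P\in\mathcal P,\ j\text{ and }N, \tag{3}$$

with $A$ a universal multiple of $V$. Conversely, no $A<V/14$ works for all lists. We call the left-hand side of (3) the regret. The result covers nondifferentiable parameters, as well as regression functions at a point, where Dæhlen et al. (2024) note that suitable benchmarks are hard to find.

Bounds like (3) are well known when the loss of each candidate is observed, as in prediction (Vovk, 1990; Catoni, 2004; Yang, 2004). Van Erven et al. (2012) used cumulative predictive risk to reconcile the strengths of AIC and BIC, and van der Pas and Grünwald (2018) studied their method for nested exponential families. The error of an estimate of a general parameter is never observed, and usually has no unbiased estimator. Goldenshluger (2009) aggregates function estimators under general global losses at a fixed sample size. Brookhart and van der Laan (2006) and Rothenhäusler (2021) treat focus parameters with an asymptotically unbiased benchmark, the latter with excess risk that becomes negligible as the dimension of the focus grows. Foster et al. (2024) convert offline into online estimators when the covariates are chosen adaptively. We are not aware of an earlier characterization of the parameters for which (3) is possible.

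Section 2 contains the main technical result, a bound on the sensitivity of posterior distributions to the prior. In Section 3 we use it to prove (3), and we establish the converse. Section 4 gives an explicit criterion with the optimal constant for regular parameters.

## 2 | SENSITIVITY OF POSTERIOR DISTRIBUTIONS

Let $Y_1,Y_2,\dots$ be i.i.d. from $P\in\mathcal P$. In this section the focus parameter $\mu=\mu(P)$ may take values in any compact metric space $(S,d)$. Define

$$R_n=\inf_T\sup_{P\in\mathcal P}\mathrm E_P\,d^2\{T(Y_1,\dots,Y_n),\mu(P)\},\qquad n\ge0,$$

where an estimator based on no observations is a constant. Let $V$ be as in (2), and assume $0<V<\infty$. By compactness we can fix estimators $T_k$, each taking finitely many values, with maximal risk at most $2V/\Omega_k$. Write $T_{n,k}=T_k(Y_{n+1},\dots,Y_{n+k})$.

A familiar case shows what to aim for. Suppose a real $\mu$ is observed in continuous time with white noise of variance $\sigma^2$. The posterior variance $v_t$ then satisfies $\mathrm E\int_0^\infty v_t^2\,dt=\sigma^2v_0$. Moreover, the expected integrated squared difference between the posterior means under two priors is $2\sigma^2$ times their Kullback–Leibler divergence (Duncan, 1970; Weissman, 2010). Solomonoff (1978) gave a related bound for predictive probabilities. These results use the fact that the target is the mean of the next observation. We will use only the fact that, at any time, fresh observations can estimate the target.

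Formally, consider a measurable space carrying a filtration $(\mathcal F_n)_{n\ge0}$, an $S$-valued variable $\mu$ and $S$-valued, $\mathcal F_{n+k}$-measurable variables $T_{n,k}$. Call a probability measure $\Pi$ *compatible* if

$$\mathrm E_\Pi\{d^2(T_{n,k},\mu)\mid\mathcal F_n,\mu\}\le2V/\Omega_k\qquad\text{for all }n,k\ge0. \tag{4}$$

If $P$ is drawn from any prior on $\mathcal P$ and $\mathcal F_n\subseteq\sigma(P,Y_1,\dots,Y_n)$, the joint law is compatible. Mixtures of compatible measures are compatible, because (4) amounts to a family of inequalities that are linear in $\Pi$.

We write $\Pi_n$ for the conditional law of $\mu$ given $\mathcal F_n$, and measure its spread by

$$v_n=\tfrac12\iint d^2(x,y)\,\Pi_n(dx)\,\Pi_n(dy).$$

For real $\mu$, this is the posterior variance.

### 2.1 | Posterior spread

The spread $v_n$ can be much larger than $R_n$ on rare events. The first lemma controls what follows such an event.

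**Lemma 1.** *There is a universal constant $C_0$ such that, for every compatible $\Pi$ and every $t\ge0$,*

$$\mathrm E\Big(\sum_{n\ge t}\omega_nv_n^2\,\Big|\,\mathcal F_t\Big)\le C_0Vv_t.$$

*Proof.* We treat one distance at a time. For $\delta>0$, let

$$q_n(\delta)=\inf_{a\in S}\Pi_n\{x:d(x,a)\ge\delta\}.$$

The mass of an open ball is lower semicontinuous in its centre, so the infimum may be restricted to a countable dense set. Thus $q_n=q_n(\delta)$ is a countable infimum of martingales, and hence a supermartingale in $[0,1]$. We first show

$$\mathrm E\Big(\sum_{n\ge t}\omega_nq_n^{3/2}\,\Big|\,\mathcal F_t\Big)\le1584\,V\delta^{-2}q_t. \tag{5}$$

If $\sum_n\omega_n\le144V/\delta^2$, this follows from $q_n^{3/2}\le q_n$. Otherwise, let $k\ge0$ be the least integer with $\Omega_k\ge144V/\delta^2$, and set $\Omega_{-1}=0$.

Fix $r\in(0,1)$, and let $\ell=\lceil2\log_2(1/r)\rceil$ and $m=\ell k$. Consider the $\ell$ estimates $T_{n,k},T_{n+k,k},\dots,T_{n+(\ell-1)k,k}$. By (4), each misses $\mu$ by $\delta/3$ or more with probability at most $1/8$, given $\mu$ and the past. Given $\mathcal F_n$, the probability that at least half of them miss is therefore at most $2^\ell8^{-\ell/2}\le r$.

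Following Nemirovsky and Yudin (1983), pick an estimate that has more than half of the estimates at distance less than $2\delta/3$. If fewer than half miss, such an estimate exists, and its distance to $\mu$ is less than $\delta$. The pick is $\mathcal F_{n+m}$-measurable, so $\mathrm E(q_{n+m}\mid\mathcal F_n)\le r$.

Put $\Delta_i=q_i-\mathrm E(q_{i+1}\mid\mathcal F_i)\ge0$. Since $\mathrm E(q_{n+m}\mid\mathcal F_n)\le\min(q_n,r)$,

$$(q_n-r)_+\le q_n-\mathrm E(q_{n+m}\mid\mathcal F_n)=\mathrm E\Big(\sum_{i=n}^{n+m-1}\Delta_i\,\Big|\,\mathcal F_n\Big).$$

The weights are nonincreasing, so any $m$ consecutive weights sum to at most $\ell\,\Omega_{k-1}\le144\ell V/\delta^2$. Also, $\mathrm E(\sum_{i\ge t}\Delta_i\mid\mathcal F_t)\le q_t$. Hence

$$\mathrm E\Big(\sum_{n\ge t}\omega_n(q_n-r)_+\,\Big|\,\mathcal F_t\Big)\le144\{1+2\log_2(1/r)\}V\delta^{-2}q_t.$$

Integrate against $\frac34r^{-1/2}dr$ on $(0,1)$. This turns $(q_n-r)_+$ into $q_n^{3/2}$, and the expression in braces into a number below 11. This proves (5).

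We now combine the distances. If $d(x,y)\ge2\delta$, then $x$ or $y$ is at distance at least $\delta$ from any given centre. So this event has $\Pi_n\otimes\Pi_n$-probability at most $2q_n(\delta)$. In the other direction, averaging the centre over $\Pi_n$ shows $q_n(\delta)\le(\Pi_n\otimes\Pi_n)\{d(x,y)\ge\delta\}$. Consequently,

$$\int_0^\infty\delta q_n(\delta)\,d\delta\le v_n\le8\int_0^\infty\delta q_n(\delta)\,d\delta. \tag{6}$$

Let $I_n=\int_0^\infty\delta^3q_n(\delta)^{3/2}d\delta$. For any $h>0$, use $q_n\le1$ below $h$ and Hölder's inequality above $h$ to get

$$\int_0^\infty\delta q_n(\delta)\,d\delta\le h^2/2+I_n^{2/3}(2h^2)^{-1/3}.$$

Letting $h^2$ tend to $I_n^{1/2}$ gives $v_n^2\le256I_n$. Multiply (5) by $\delta^3$, integrate, and apply the first inequality in (6). The lemma follows with $C_0=256\cdot1584$. ∎

### 2.2 | Posterior covariances

Let $\mathcal G$ be a countable set of 1-Lipschitz functions on $S$, closed under change of sign and uniformly dense among all such functions. The Wasserstein distance between two laws on $S$ is

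$$W(\rho,\rho')=\sup_{g\in\mathcal G}\int g\,d(\rho-\rho').$$

The next proof follows the usual pattern for Hardy and Carleson inequalities, with Lemma 1 as the testing condition.

**Lemma 2.** *For every compatible $\Pi$ and every bounded random variable $\phi$,*

$$\sum_{n\ge0}\omega_n\mathrm E\sup_{g\in\mathcal G}\mathrm{Cov}\{g(\mu),\phi\mid\mathcal F_n\}^2\le4C_0V\,\mathrm{Var}\,\phi.$$

*Proof.* By monotone convergence, we may restrict to $n\le N$ and to a finite subset of $\mathcal G$ closed under change of sign. Let $g_n$ be an $\mathcal F_n$-measurable maximizer of the covariance, and let $u_n\ge0$ be the maximum. With all sums ending at $N$, define

$$X_n=g_n(\mu)-\mathrm E\{g_n(\mu)\mid\mathcal F_n\},\qquad X=\sum_n\omega_nu_nX_n,\qquad U_t=\sum_{n\le t}\omega_nu_n,$$

and

$$B=\mathrm E\sum_n\omega_nu_n^2,\qquad D=\mathrm E\sum_t\omega_tu_tU_tv_t.$$

Both $B$ and $D$ are finite, and $\mathrm{Cov}(X,\phi)=B$.

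For $n\le t$, the quantity $\mathrm E(X_nX_t\mid\mathcal F_t)$ is the covariance of two 1-Lipschitz functions under $\Pi_t$, and so is at most $v_t$. Hence $\mathrm EX^2\le2D$. With $U_{-1}=0$, Lemma 1 gives

$$\mathrm E\sum_t\omega_tU_t^2v_t^2=\mathrm E\sum_s(U_s^2-U_{s-1}^2)\sum_{t\ge s}\omega_tv_t^2\le C_0V\,\mathrm E\sum_s2\omega_su_sU_sv_s=2C_0VD.$$

By the Cauchy–Schwarz inequality, $D^2\le B\cdot2C_0VD$, so $D\le2C_0VB$. Therefore $B^2\le\mathrm EX^2\,\mathrm{Var}\,\phi\le4C_0VB\,\mathrm{Var}\,\phi$. ∎

### 2.3 | Two priors

**Theorem 1.** *If $Q$ and $\Pi$ are compatible, then*

$$\sum_{n\ge0}\omega_n\mathrm E_QW^2(Q_n,\Pi_n)\le8C_0V\,\mathrm{KL}(Q,\Pi). \tag{7}$$

*Proof.* Assume that the divergence is finite. Let $\Lambda=dQ/d\Pi$ and $\Lambda_n=\mathrm E_\Pi(\Lambda\mid\mathcal F_n)$. For $z>0$, put

$$\alpha=\frac z{1+z},\qquad\Gamma=(1-\alpha)\Pi+\alpha Q,\qquad\phi=\frac{z\Lambda}{1+z\Lambda},\qquad\phi_n=\frac{z\Lambda_n}{1+z\Lambda_n}.$$

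Then $\Gamma$ is compatible, $\phi\,d\Gamma=\alpha\,dQ$ and $\phi_n=\mathrm E_\Gamma(\phi\mid\mathcal F_n)$. Since $\Gamma_n=(1-\phi_n)\Pi_n+\phi_nQ_n$,

$$\mathrm{Cov}_\Gamma\{g(\mu),\phi\mid\mathcal F_n\}=\phi_n(1-\phi_n)\int g\,d(Q_n-\Pi_n).$$

Apply Lemma 2 under $\Gamma$. On the left, one factor $\phi_n$ changes $\mathrm E_\Gamma$ into $\alpha\mathrm E_Q$. On the right, $\mathrm{Var}_\Gamma\,\phi=\alpha(\mathrm E_Q\phi-\alpha)$. After division by $\alpha z$, we obtain

$$\sum_n\omega_n\mathrm E_Q\Big\{\frac{\Lambda_n}{(1+z\Lambda_n)^3}W^2(Q_n,\Pi_n)\Big\}\le4C_0V\,\mathrm E_Q\Big(\frac\Lambda{1+z\Lambda}-\frac1{1+z}\Big).$$

Now integrate over $z\in(0,\infty)$. The fraction on the left integrates to $1/2$, because $\Lambda_n>0$ almost surely under $Q$. The bracket on the right has constant sign in $z$ and integrates to $\log\Lambda$, which is $Q$-integrable. Fubini's theorem gives (7). ∎

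The last step uses a known representation of the Kullback–Leibler divergence as an integral of chi-squared divergences along mixtures; see Nishiyama and Sason (2020).

When $Q$ and $\Pi$ are the joint laws arising from two priors on $\mathcal P$, their divergence equals that between the priors. Theorem 1 then bounds the total effect of using the wrong prior, with no assumption on the likelihood.

## 3 | COMBINING ESTIMATORS

We return to the frequentist problem. The upper bound holds for more losses than squared error, and the general case takes no extra work.

### 3.1 | An oracle inequality

Let $\mathcal A$ be a compact convex subset of a normed space, and let $L$ be a continuous loss on $\mathcal A\times S$. We assume that, for some $\beta>0$ and all $a,b\in\mathcal A$, $x,y\in S$ and $t\in[0,1]$:

- (L1) $L(ta+(1-t)b,x)\le tL(a,x)+(1-t)L(b,x)-t(1-t)\|a-b\|^2$.
- (L2) $|L(a,x)-L(b,x)-L(a,y)+L(b,y)|\le2\beta\|a-b\|\,d(x,y)$.

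Squared error satisfies both with $\beta=1$ when $\mathcal A=S$ is a compact convex subset of a Hilbert space. This includes the integrated squared error behind the average FIC, provided the curves of interest form a compact set. On compact intervals, any twice continuously differentiable loss with $\partial^2L/\partial a^2>0$ qualifies after rescaling.

A *candidate* is a sequence $(\hat\mu_{j,n})_{n\ge0}$ of $\mathcal A$-valued measurable functions of $Y_1,\dots,Y_n$. A *model average* is, for each $n$, a convex combination of the $\hat\mu_{j,n}$ with weights depending on $Y_1,\dots,Y_n$.

**Theorem 2.** *Let $S$ be compact, let $V<\infty$, and assume (L1) and (L2). Take a finite list of candidates, or a countable list in which only finitely many of the functions $\hat\mu_{j,n}$ are distinct for each $n$. Let $\pi_j>0$ sum to one. Then there is a model average $\hat\mu_n$ such that, for all $P\in\mathcal P$, all $j$ and all $N$,*

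$$\sum_{n=0}^N\omega_n\mathrm E_P\{L(\hat\mu_n,\mu)-L(\hat\mu_{j,n},\mu)\}\le C\beta^2V\log(1/\pi_j),$$

*where $C=8C_0+1$.*

The passage from Bayesian to worst-case regret through a minimax theorem is borrowed from Bubeck et al. (2015) and Lattimore and Szepesvári (2019), who build on Russo and Van Roy (2016).

*Proof.* If $V=0$, then $\mu$ is known and we can pick the candidate with the smallest loss. A list of one is also trivial. In all other cases, $\varepsilon=\beta^2V\inf_j\log(1/\pi_j)$ is positive.

*Reduction to finite problems.* Round the candidates at time $n$ to a finite net in $\mathcal A$, and call the results $b_{j,n}$. By uniform continuity, the net can be chosen so fine that rounding changes the loss of any convex combination by at most $2^{-n-2}\varepsilon/\omega_0$. This changes the regret by at most $\varepsilon$. It therefore suffices to treat the $b_{j,n}$, with constant $8C_0$.

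Let $\mathcal D_n$ be the finite $\sigma$-field generated by the $b_{j,i}$ with $i\le n$ and the $T_{i,k}$ with $i+k\le n$. A strategy assigns, for each $n$ and each atom of $\mathcal D_n$, a probability vector on the distinct candidates at time $n$. Let $a_n$ be the resulting average. The strategies form a product of simplices, which is compact and convex. For each triple $\theta=(P,j,N)$, the function

$$G_\theta=\sum_{n=0}^N\omega_n\mathrm E_P\{L(a_n,\mu)-L(b_{j,n},\mu)\}-8C_0\beta^2V\log(1/\pi_j)$$

is continuous and convex in the strategy.

We need a strategy with $G_\theta\le0$ for every $\theta$. By compactness, it suffices to achieve this on each finite set of triples. By the minimax theorem for continuous convex–concave functions on compact convex sets (Sion, 1958), it then suffices to find, for each finitely supported probability vector $(\lambda_\theta)$, a strategy with $\sum_\theta\lambda_\theta G_\theta\le0$.

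*The Bayesian problem.* Draw $(P,J,N)$ from $\lambda$, and then draw the data from $P$. Let $\Pi$ be the joint law, and set

$$\mathcal F_n=\mathcal D_n\vee\sigma\{\min(N,n)\}.$$

For each $j$ with $p_j=\Pi(J=j)>0$, let $Q^j=\Pi(\cdot\mid J=j)$. Given the triple and the first $n$ observations, the remaining observations are i.i.d. from $P$. Hence $\Pi$ and $Q^j$ are compatible. Also, $\mathrm{KL}(Q^j,\Pi)=\log(1/p_j)$.

The event $\{N\ge n\}$ belongs to $\mathcal F_n$, and on it $\Pi_n$ depends only on the atom of $\mathcal D_n$. We may therefore define a strategy by letting $a_n$ minimize $\int L(a,x)\Pi_n(dx)$ over the convex hull of the $b_{j,n}$, with $\Pi_n$ evaluated on $\{N\ge n\}$. On atoms where this event has probability zero, the choice is arbitrary.

On $\{N\ge n\}$, minimality and (L1) give, for every $b$ in the hull,

$$\int\{L(a_n,x)-L(b,x)\}\,\Pi_n(dx)\le-\|a_n-b\|^2.$$

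By (L2), the integrand is Lipschitz in $x$ with constant $2\beta\|a_n-b\|$. Consequently,

$$\int\{L(a_n,x)-L(b,x)\}\,Q^j_n(dx)\le2\beta\|a_n-b\|W(Q^j_n,\Pi_n)-\|a_n-b\|^2\le\beta^2W^2(Q^j_n,\Pi_n).$$

Take $b=b_{j,n}$, multiply by $\omega_n1\{N\ge n\}$, sum over $n$ and apply Theorem 1. Averaging over $j$ yields

$$\sum_\theta\lambda_\theta G_\theta\le8C_0\beta^2V\sum_jp_j\log(\pi_j/p_j)\le0,$$

where the last step is Jensen's inequality. ∎

### 3.2 | A converse

From now on, $\mu$ is real and bounded and the loss is squared error. Let $I$ be the smallest closed interval containing all values of $\mu$. Projection onto $I$ never increases an error, so Theorem 2 gives (3) with $A=CV$ for arbitrary real candidates, once they are projected. The next result shows that $V$ is the right quantity.

**Theorem 3.** *Let $A>0$. Suppose that, for every finite list of constant candidates in $I$ and every choice of prior weights, some sequence of estimators satisfies (3). Then $V\le14A$.*

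*Proof.* Put $y_n=\Omega_nR_n/A$. Apply (3) with $N=0$ to two equally weighted constants $\mu(P)$ and $\mu(P')$. This gives $\omega_0\{\mu(P)-\mu(P')\}^2/4\le A\log2$, and hence $y_0\le1$.

Now let $m\ge1$, $n=\lceil m/2\rceil$, $k=\lfloor m/2\rfloor$ and $h^2=A/\Omega_n$. Take a grid $(x_j)$ in $I$ with spacing $h$, such that every point of $I$ is within $h$ of it. For each index $i$, give the constant $x_j$ prior weight proportional to $\{1+(j-i)^2\}^{-1}$. The normalizing sum is below 4.

Take the estimators supplied by (3) at times $t=0,\dots,n$, and average them with weights $\omega_t/\Omega_n$. By Jensen's inequality, the resulting estimator has MSE at most

$$h^2+h^2\log[4\{1+(j-i)^2\}]\qquad\text{whenever }|x_j-\mu|\le h.$$

Use $k$ further observations to compute a pilot estimator $T\in I$, and let $x_i$ be a grid point nearest to $T$. Then $|j-i|\le2+|T-\mu|/h$. Apply Jensen's inequality to the logarithm, and let the maximal risk of $T$ approach $R_k$. We find

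$$R_m\le h^2\{1+\log(36+8R_k/h^2)\}.$$

Since the weights are nonincreasing, $\Omega_m\le2\Omega_n$ and $\Omega_n\le2\Omega_k$. Thus

$$y_m\le2\{1+\log(36+16y_k)\}.$$

The right-hand side is below 14 when $y_k\le14$. As $k<m$, induction completes the proof. ∎

### 3.3 | Consequences

Taking $\omega_n=1$ in Theorems 2 and 3 gives the following characterization.

**Corollary 1.** *For a bounded real parameter, the following are equivalent.*

*(i) $R_n=O(1/n)$.*

*(ii) There is an $A<\infty$ such that every finite list of candidates, with any prior weights, admits estimators satisfying (3) with $\omega_n=1$.*

For example, (i) holds for the largest of the means of a bounded random vector. At a tie, this parameter has no locally asymptotically unbiased estimator (Hirano & Porter, 2012), so bias correction is not available. Bounded regret is possible all the same.

The prior weights can also protect a trusted estimator. Giving it weight $1-\epsilon$, with $\epsilon\le1/2$, raises its summed MSE by at most $2CV\epsilon$ for every $P$ and $N$. The regret relative to each other candidate remains bounded.

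For slower rates, suppose that $R_n\le K(n+1)^{-\alpha}$ with $0<\alpha\le1$. For a sequence of estimators $a=(a_n)$, consider the logarithmic average of the normalized MSE,

$$r_N(a,P)=\frac{\sum_{n=0}^N(n+1)^{-1}\,(n+1)^\alpha\,\mathrm{MSE}_P(a_n)}{\sum_{n=0}^N(n+1)^{-1}}.$$

**Corollary 2.** *Let $\mu$ be bounded and real, with $R_n\le K(n+1)^{-\alpha}$ and $0<\alpha\le1$. For any $M$ candidates, there is a sequence of estimators $\hat\mu$ with*

$$r_N(\hat\mu,P)\le\min_jr_N(\hat\mu_j,P)+\frac{CK\log M}{\alpha\log(N+2)}\qquad\text{for all }P\in\mathcal P\text{ and }N.$$

*For any countable family of candidates, there is a sequence $\hat\mu$ with $\limsup_Nr_N(\hat\mu,P)\le\inf_j\limsup_Nr_N(\hat\mu_j,P)$ for every $P\in\mathcal P$.*

*Proof.* With $\omega_n=(n+1)^{\alpha-1}$ we have $V\le K/\alpha$, and the first claim follows from Theorem 2. For the second, project the candidates onto $I$ and replace candidate $j$ by candidate 1 when $n<j$. The replacement leaves each upper limit unchanged, and Theorem 2 applies with $\pi_j=2^{-j}$. ∎

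The rate condition holds with $\alpha=2s/(2s+1)$ for a density at a point over a Hölder ball of smoothness $s$ (Tsybakov, 2009, Thm. 1.1). Local averaging gives it with $\alpha=2/(2+p)$ for a uniformly Lipschitz regression function of $p$ covariates at a point, when the responses are bounded and the design density is bounded below near that point. The candidates may be parametric fits, kernel estimators with different bandwidth rules, or any other methods.

## 4 | A CUMULATIVE FOCUSED INFORMATION CRITERION

Theorem 2 gives no formula for the weights. For regular parameters there is a simple one.

### 4.1 | The criterion

Let $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. From the first $n$ observations, compute a benchmark $\tilde\mu_n\in I$, an estimate $\hat\nu_n$ of its influence function, and an estimate $\hat\sigma_n^2$ of the variance $\sigma^2=\sigma^2(P)$ of that function. The next observation then gives

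$$Z_{n+1}=\tilde\mu_n+\hat\nu_n(Y_{n+1}).$$

Such sequential one-step values are used by Luedtke and van der Laan (2016). We assume that there are constants $K\ge1$ and $0<\gamma<1/12$ such that the following hold for all $P\in\mathcal P$ and $n\ge1$, with $\rho_n=Kn^{\gamma-1/2}$.

- (A1) Both $\sigma^2$ and $\hat\sigma_n^2$ lie in $[1/K,K]$, and $|Z_{n+1}|\le Kn^\gamma$.
- (A2) On an event $E_n\in\mathcal F_n$ of probability at least $1-K/n^2$,

$$|\tilde\mu_n-\mu|\le\rho_n,\qquad|\mathrm E(Z_{n+1}\mid\mathcal F_n)-\mu|\le Kn^{-1/2-2\gamma},$$
$$|\mathrm{Var}(Z_{n+1}\mid\mathcal F_n)-\sigma^2|+|\hat\sigma_n^2-\sigma^2|\le Kn^{-3\gamma}.$$

The bias allowed here is much larger than $1/n$. Appendix A verifies the conditions for quantiles with a Hölder continuous density and for a class of smooth Z-estimators.

Let $x_{j,n}$ be the projection of $\hat\mu_{j,n}$ onto $[\tilde\mu_n-\rho_n,\tilde\mu_n+\rho_n]$, and define

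$$\mathrm{CFIC}_{j,n}=\sum_{i=1}^{n-1}\frac{(Z_{i+1}-x_{j,i})^2}{\hat\sigma_i^2},\qquad w_{j,n}\propto\pi_j\exp(-\tfrac12\mathrm{CFIC}_{j,n}),\qquad\hat\mu_n=\sum_jw_{j,n}x_{j,n}. \tag{8}$$

This is a prequential criterion in the sense of Dawid (1984). The proof below adapts the standard analysis of exponential weights (Vovk, 1990; Yang, 2004).

**Theorem 4.** *Let $\mu$ be bounded and real, and assume (A1) and (A2). For any countable list of real candidates with prior weights $\pi_j$, the estimator (8) satisfies*

$$\sum_{n=1}^N\mathrm{MSE}_P(\hat\mu_n)\le\sum_{n=1}^N\mathrm{MSE}_P(\hat\mu_{j,n})+2\sigma^2(P)\log(1/\pi_j)+C'$$

*for all $P\in\mathcal P$, $j$ and $N$. The constant $C'$ depends only on $K$, $\gamma$ and $I$.*

*Proof.* All $O$-terms below are deterministic and depend only on $K$, $\gamma$ and $I$. Put $d_{j,n}=x_{j,n}-\hat\mu_n$, $\xi_n=Z_{n+1}-\hat\mu_n$ and

$$e_{j,n}=\frac{\xi_n^2-(Z_{n+1}-x_{j,n})^2}{2\hat\sigma_n^2}=\frac{2d_{j,n}\xi_n-d_{j,n}^2}{2\hat\sigma_n^2}.$$

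Then $|d_{j,n}|\le2\rho_n$, $\xi_n=O(n^\gamma)$ and $e_{j,n}=O(n^{2\gamma-1/2})$.

Let $\Phi_n=\sum_j\pi_j\exp(\sum_{i\le n}e_{j,i})$, so that $\Phi_0=1$ and $\Phi_n/\Phi_{n-1}=\sum_jw_{j,n}\exp(e_{j,n})$. Use $\log x\le x-1$, expand the exponential to second order, and note that $\sum_jw_{j,n}d_{j,n}=0$. This gives

$$\log\frac{\Phi_n}{\Phi_{n-1}}\le\frac{\xi_n^2-\hat\sigma_n^2}{2\hat\sigma_n^4}\sum_jw_{j,n}d_{j,n}^2+O(n^{6\gamma-3/2}).$$

On $E_n$ we have $\mathrm E(\xi_n^2\mid\mathcal F_n)-\hat\sigma_n^2=O(n^{-3\gamma})$, so the first term has conditional mean $O(n^{-1-\gamma})$. Off $E_n$, it is $O(1)$. Since $\gamma<1/12$, the expectations are bounded by a summable sequence, and $\mathrm E\log\Phi_N\le O(1)$. Keeping only the $j$th term of $\Phi_N$ shows

$$\sum_{n=1}^N\mathrm Ee_{j,n}\le\log(1/\pi_j)+O(1). \tag{9}$$

On $E_n$ we also have $|\hat\mu_n-\mu|\le2\rho_n$, and (A2) gives

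$$\begin{aligned}2\sigma^2\mathrm E(e_{j,n}\mid\mathcal F_n)&=2d_{j,n}(\mu-\hat\mu_n)-d_{j,n}^2+O(n^{-1-\gamma})\\&=(\hat\mu_n-\mu)^2-(x_{j,n}-\mu)^2+O(n^{-1-\gamma}).\end{aligned}$$

On the same event, $|x_{j,n}-\mu|\le|\hat\mu_{j,n}-\mu|$, because the projection interval contains $\mu$. Off $E_n$, both $e_{j,n}$ and $(\hat\mu_n-\mu)^2$ are $O(1)$. Hence

$$\mathrm{MSE}_P(\hat\mu_n)\le\mathrm{MSE}_P(\hat\mu_{j,n})+2\sigma^2\mathrm Ee_{j,n}+O(n^{-1-\gamma}).$$

Summing over $n$ and using (9) finishes the proof. ∎

*Remark 1.* The estimator (8) depends on the order of the data. Averaging it over permutations of $Y_1,\dots,Y_n$ removes this dependence and cannot increase its MSE.

### 4.2 | Can the constant be improved?

**Theorem 5.** *Let $g$ be bounded, with $\mathrm E_{P_0}g=0$ and $s^{-2}=\mathrm E_{P_0}g^2>0$. Suppose that $\mathcal P$ contains $dP_t=(1+tg)\,dP_0$ for all small $|t|$, and that $\mu(P_t)=\mu(P_0)+t+o(t)$. Fix $M\ge2$. For all large $N$, there are $M$ constant candidates such that every sequence of estimators $(a_n)$ satisfies*

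$$\sup_{P\in\mathcal P}\max_j\sum_{n=1}^N\{\mathrm{MSE}_P(a_n)-\mathrm{MSE}_P(\hat\mu_{j,n})\}\ge2s^2\log M-4s^2.$$

*Proof.* Take $\mu(P_0)=0$ and $b=Ms/\sqrt N$. Give $t$ the squared cosine prior on $[-b,b]$, whose Fisher information is below $10/b^2$. Let $\iota_N$ be the supremum of the Fisher information of $P_t$ on this interval, so that $\iota_N\to s^{-2}$.

By the van Trees inequality (Gill & Levit, 1995), the Bayes risk for estimating $t$ from $n$ observations is at least $(n\iota_N+10/b^2)^{-1}$. Hence, for some $|t|\le b$,

$$\sum_{n=1}^N\mathrm E_{P_t}(a_n-t)^2\ge\sum_{n=1}^N\frac1{n\iota_N+10/b^2}=s^2\log(1+M^2/10)+o(1).$$

Since $\mu(P_t)-t=o(N^{-1/2})$ uniformly on the interval, Minkowski's inequality gives the same lower bound, up to $o(1)$, with $\mu(P_t)$ in place of $t$.

Let the candidates be the midpoints of $M$ equal subintervals of $[-b,b]$. One of them is within $s/\sqrt N$ of $t$, and has summed MSE at most $s^2+o(1)$. The result follows because $1+\log10<4$. ∎

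Suppose the class contains the least favourable path $g=\nu/\sigma^2(P_0)$, where $\nu$ is a bounded influence function. Then $s^2=\sigma^2(P_0)$, and the bounds in Theorems 4 and 5 differ by a constant that does not depend on $M$.

### 4.3 | Comparison with the existing FIC

Let $Y_i\sim\mathrm N(\mu,1)$ with $|\mu|\le1$, and let the candidates be $0$ and $\bar Y_n$. Here $c_0=0$, and with the known variance (1) gives the scores $\max(0,\bar Y_n^2-1/n)$ and $1/n$. Before truncation, both are exactly unbiased for the MSE.

When $n\bar Y_n^2>2$, the criterion selects $\bar Y_n$. Weights proportional to $\exp(-\lambda_n\mathrm{FIC})$ then give $\bar Y_n$ weight at least $1/2$, for any $\lambda_n\ge0$. At $\mu=0$, either method therefore has MSE at least

$$\frac1{4n}\mathrm E(U^2;U^2>2)>\frac{0.14}n,\qquad U\sim\mathrm N(0,1).$$

The regret relative to the candidate $0$ is thus at least $0.14\log N$, whatever the tuning. By Corollary 1, bounded regret is attainable in the same problem. Unbiased MSE scores are therefore not enough to make these rules match the best candidate.

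## 5 | CONCLUDING REMARKS

Our guarantees concern sums over sample sizes. They allow the combined estimator to be worse than the best candidate at a particular $n$, as it sometimes must be. The comparison is with each candidate sequence as a whole. Rules that switch between models at prescribed sample sizes can be added to the list as further candidates.

The constant in Theorem 2 is below $4\cdot10^6$ and has not been optimized, so that theorem is mainly of structural interest. Its weights depend on $\mathcal P$ and are obtained by a minimax argument. An explicit rule with bounded regret for nonregular parameters remains to be found.

The converse is proved for real parameters only, and we do not claim that $V$ is the right quantity for vectors or curves. Rates faster than root-$n$ would call for increasing weights $\omega_n$, which Lemma 1 does not cover.

## APPENDIX A. CHECKING THE ONE-STEP CONDITIONS

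It suffices to check (A2) for $n\ge n_0$, with $n_0$ depending only on the class. For smaller $n$, take $E_n$ empty and $K\ge n_0^2$. Write $\epsilon_n=(\log n/n)^{1/2}$.

### A.1 Quantiles

Fix $p\in(0,1)$, $\eta>0$, $B\ge1$ and $s\in(0,1]$. Let the $p$-quantile $\mu$ of $F$ lie in $I$. On $[\mu-\eta,\mu+\eta]$, assume that $F$ has a density $f$ with $1/B\le f\le B$ and $|f(x)-f(y)|\le B|x-y|^s$.

Let $F_n$ be the empirical distribution function, and let $\tilde\mu_n$ be $F_n^{-1}(p)$ projected onto $I$. Let $\hat f_n$ be $n^{1/4}\{F_n(\tilde\mu_n+n^{-1/4})-F_n(\tilde\mu_n)\}$ projected onto $[1/B,B]$. Put

$$Z_{n+1}=\tilde\mu_n+\frac{p-1\{Y_{n+1}\le\tilde\mu_n\}}{\hat f_n},\qquad\hat\sigma_n^2=\frac{p(1-p)}{\hat f_n^2},\qquad\sigma^2=\frac{p(1-p)}{f(\mu)^2}.$$

Condition (A1) is immediate. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\|F_n-F\|_\infty\le\epsilon_n$ with probability at least $1-2/n^2$. On this event, for large $n$,

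$$|\tilde\mu_n-\mu|\le B\epsilon_n,\qquad\hat f_n-f(\mu)=O(n^{-s/4}\sqrt{\log n}).$$

For some $x$ between $\tilde\mu_n$ and $\mu$,

$$\mathrm E(Z_{n+1}\mid\mathcal F_n)-\mu=(\tilde\mu_n-\mu)\{1-f(x)/\hat f_n\}=O(n^{-1/2-s/4}\log n).$$

The conditional variance is $F(\tilde\mu_n)\{1-F(\tilde\mu_n)\}/\hat f_n^2$. Both it and $\hat\sigma_n^2$ are within $O(n^{-s/4}\sqrt{\log n})$ of $\sigma^2$. Thus (A2) holds for every $\gamma<s/12$.

### A.2 Maximum likelihood and Z-estimators

Let $\theta=\theta(P)$ lie in a compact convex set $\Theta$ and solve $\mathrm E_P\psi(Y,\theta)=0$. Let $\mu=h(\theta)$, with $h$ twice continuously differentiable. For a possibly misspecified likelihood, $\psi$ is the score. Assume the following, uniformly over $\mathcal P$:

- The function $\psi$ and its first two derivatives in $\theta$ are bounded.
- The matrix $J=-\mathrm E_P\,\partial_\theta\psi(Y,\theta)$ has a bounded inverse.
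- The variance $\sigma^2$ of $\nabla h(\theta)^TJ^{-1}\psi(Y,\theta)$ is bounded away from zero.
- There is an estimator $\hat\theta_n\in\Theta$ within $O(\epsilon_n)$ of $\theta$ with probability $1-O(n^{-2})$.

Let $\hat J_n$ be the empirical version of $J$ at $\hat\theta_n$. Replace $\hat J_n^{-1}$ by zero if it does not exist or its norm exceeds twice the assumed bound. Let $\tilde\mu_n$ be $h(\hat\theta_n)$ projected onto $I$, and put

$$Z_{n+1}=h(\hat\theta_n)+\nabla h(\hat\theta_n)^T\hat J_n^{-1}\psi(Y_{n+1},\hat\theta_n).$$

Take $\hat\sigma_n^2$ to be the sandwich estimate projected onto $[1/K,K]$, with $K$ large enough for (A1).

Apply Hoeffding's inequality at $\theta$, and use the bounded derivatives to pass to $\hat\theta_n$. With probability $1-O(n^{-2})$, the errors in $\hat J_n$, in $\hat\sigma_n^2$ and in the conditional variance of $Z_{n+1}$ are then all $O(\epsilon_n)$. On the same event, Taylor expansion gives

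$$\int\psi(y,\hat\theta_n)\,P(dy)=-J(\hat\theta_n-\theta)+O(\epsilon_n^2).$$

The linear terms in $\mathrm E(Z_{n+1}\mid\mathcal F_n)-\mu$ therefore cancel, leaving $O(\epsilon_n^2)$. Thus (A2) holds for every $\gamma<1/12$.
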